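# Certifying distributed MPC on a plantwide scale: An eigenvalue converse to dissipativity for replicated linear plants

Claude

*Autonomous unpublished manuscript*

## Abstract

Early termination of distributed model predictive control (MPC) can be justified by a Lyapunov envelope, which bounds the effect of unconverged interconnection variables on the plantwide cost. Tang and Daoutidis derived such an envelope by assuming dissipative subsystems. In this work we prove a converse for linear time-invariant flowsheets without algebraic loops. A replica of a flowsheet consists of finitely many identical trains, cross-connected in any way that respects the flowsheet. We show that the supremum of the spectral radii of the replicas equals the best rate that can be certified by quadratic, finite-memory supply rates on the links. Hence a common eigenvalue margin, with no assumed bound on gains or transients, is equivalent both to dissipativity and to an envelope that is uniform in the plant size and the horizon. Periodically rewired replicas characterize memoryless supply rates in the same way. The proof rests on a new spectral theorem: for every matrix polynomial in unitary variables and their inverses, the supremum of the spectral radius over permutation matrices equals that over all unitary matrices, and is approached at a polynomial rate.

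**Keywords:** Distributed model predictive control; Lyapunov envelope; Dissipativity; Graph covers; Spectral radius

## 1. Introduction

For more than 50 years, the stability of large plants has been deduced from the dissipativity of their parts (Willems, 1972; Moylan and Hill, 1978). Each subsystem is given a storage function and each link a supply rate. The supplies cancel upon interconnection, and the storages add up to a Lyapunov function. For linear subsystems this leads to coupled linear matrix inequalities (LMIs) (Langbort et al., 2004; Arcak et al., 2016), and the supply rates may be allowed to have memory (Willems and Takaba, 2007; Repášová and van Waarde, 2026).

Tang and Daoutidis (2021) brought this reasoning to the real-time coordination of *distributed MPC*. When the iterations are stopped early, the subsystems still disagree on the interconnecting streams. Under incremental dissipativity, the predicted cost plus a penalty on this disagreement bounds the true cost from above. They called this bound the *Lyapunov envelope* and built an algorithm that decreases it.

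How much is lost by assuming dissipativity? A particular plant can be stable without it. However, a certificate built from subsystems and links proves more than the stability of one plant. It applies unchanged when the process is scaled up to any number of cross-connected parallel trains. The natural converse question is whether the lack of a certificate means that one of these plants is unstable. Earlier converse results are of the following kinds:

- *Converses against uncertainty.* Passivity and integral quadratic constraints are necessary for stability against a whole class of partner systems (Khong and van der Schaft, 2017; Khong and Kao, 2019). Scaled small-gain conditions are necessary against time-varying or matrix-valued perturbations (Shamma, 1994; Poolla and Tikku, 1995; Bercovici et al., 1994; Shalit and Shamovich, 2025). The destabilizing element is then an added operator, which is not part of the plant.
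- *Converses on acyclic graphs.* An additive quadratic Lyapunov function of an acyclic linear network yields supply rates on its links (Jokić and Nakić, 2019).
- *Converses for norms and symmetric matrices.* Ruozzi and Tatikonda (2013) characterized scaled diagonal dominance by the positive definiteness of all graph covers. Lubotzky and Shalom (2004) proved that representations with finite image are dense in the unitary dual of a free group. It follows that permutation matrices attain, in the limit, the largest *norm* of a polynomial in unitary matrices.

The last result is the closest to ours, but it does not locate eigenvalues. Plant matrices are generally not normal, and a family of such matrices can have a fixed eigenvalue margin together with unbounded gains. A long cascade of stable amplifiers is the standard example.

In this paper we show that this cannot happen for the family of all replicas of a linear time-invariant flowsheet without algebraic loops. Theorem 1 states that permutation matrices attain, in the limit, the largest *spectral radius* of an arbitrary matrix polynomial in unitary matrices. It may be compared with the formula of Berger and Wang (1992), which recovers the joint spectral radius from eigenvalues of finite products. Theorem 2 concludes that the eigenvalues of the replicas determine exactly which rates dissipativity can certify. In particular, if dissipativity fails at some rate above 1, then a finite plant made of exact copies of the subsystems, with exact and fixed connections, is exponentially unstable. The theorem also applies to closed loops under linear neighbor-to-neighbor algorithms that are stopped after a fixed number of iterations.

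The key is a trace inequality with only polynomial losses (Lemma 6). We compare two random replicas whose expected traces differ, in the limit of many trains, only through one prescribed orthogonal interconnection. To reach this limit from polynomially many trains we use Markov's inequality for polynomials, an idea taken from Chen et al. (2024). The expansion of the expected traces follows Nica (1994) and Linial and Puder (2010).

Section 2 formulates the problem. Section 3 adapts classical arguments to plants with unitary links and explains why they do not settle the question. Section 4 contains the new results. Two flowsheets are analyzed in Section 5, and Section 6 concludes.

*Notations.* The index $[t]$ is time, $\rho(\cdot)$ is the spectral radius, and $\|\cdot\|$ is the Euclidean or spectral norm. Traces are not normalized. We write $\|K\|_\#$ for the largest of all absolute row sums and absolute column sums of $K$, and $(a)_b=a(a-1)\cdots(a-b+1)$. The letter $c$ denotes positive constants that may change between occurrences.

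## 2. Preliminaries and formulations

### 2.1. Replicated plants

We consider $n$ subsystems with real matrices,

$$x_i[t+1]=A_ix_i[t]+B_iu_i[t]+E_iw_i[t],\qquad v_i[t]=C_ix_i[t]+D_iu_i[t]+F_iw_i[t],\tag{1}$$

where $u_i$ is the control input and $w_i,v_i$ are the interconnecting inputs and outputs. The interconnection is $w=Hv$ with a permutation matrix $H$; splitting and mixing are absorbed into (1). Each matched pair of scalar components is a *stream variable*.

The stream variables are grouped into *links* $e=1,\dots,L$. A link has two *ports* $e^+$ and $e^-$, located on two subsystems or on the same one. Each of its stream variables runs from one of these ports to the other. The link is *one-way* if they all run toward $e^+$. Let $z_{e^\pm}$ collect the values of the link's variables at the port $e^\pm$, so that $w=Hv$ reads $z_{e^+}=z_{e^-}$. We call these data a *flowsheet*.

**Assumption 1** (No algebraic loops). The stream variables can be numbered so that each one depends, through the matrices $F_i$, only on variables with smaller numbers.

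A *replica with $m$ trains* has $m$ copies of each subsystem. For every link, the $m$ copies of $e^+$ are matched with the $m$ copies of $e^-$. Thus a replica is a tuple $P=(P_1,\dots,P_L)$ of $m\times m$ permutation matrices, and its interconnection is

$$Z_{e^+}=Z_{e^-}P_e^\top ,\tag{2}$$

where the columns of $Z_{e^\pm}$ are the port signals of the copies. In stacked form,

$$w=H(P)v,\qquad H(P)=\sum_e\big(H_e\otimes P_e+H_e'\otimes P_e^{-1}\big).$$

Here $H_e$ and $H'_e$ are the parts of $H$ that run toward $e^+$ and $e^-$. Write $A=\mathrm{diag}(A_i)\otimes I_m$, and similarly $C,E,F$. The state matrix of the replica is

$$\mathcal A(P)=A+E\sum_{j\ge0}\big(H(P)F\big)^jH(P)\,C .\tag{3}$$

By Assumption 1, the sum stops after a number of terms that does not depend on $P$.

We define

$$\rho_{\rm fix}=\sup_P\rho(\mathcal A(P)),\qquad \rho_{\rm per}=\sup\ \rho\big(\mathcal A(P[\tau-1])\cdots\mathcal A(P[0])\big)^{1/\tau}.$$

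The second supremum is over all $m$, all periods $\tau$, and all periodic sequences of replicas with $m$ trains.

### 2.2. Lyapunov envelope and dissipativity

The difference of two trajectories of (1) with the same control input obeys (1) with $u=0$. Incremental properties can therefore be stated with $u=0$, as we do from now on.

**Definition 1** (Uniform envelope). The flowsheet has a uniform envelope if there are constants $p_0,p$ such that, for every replica $P$, every horizon $N$ and all trajectories of the individual copies,

$$\sum_{t=0}^N\|x[t]\|^2\le p_0\|x[0]\|^2+p\sum_{t=0}^{N-1}\|\delta[t]\|^2,\qquad \delta=w-H(P)v .\tag{4}$$

To see its meaning for MPC, take an unconverged prediction with mismatch $\delta$ and cost $\hat V$. Let $\hat V^\circ$ be the cost of the trajectory that the same inputs produce in the plant. Suppose the cost is a sum of nonnegative quadratic state and input terms, with state weights at most $\bar\lambda I$. Applying (4) to the difference of the two trajectories gives

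$$\hat V^\circ\le \hat V+2(\bar\lambda p\hat V)^{1/2}\|\delta\|+\bar\lambda p\|\delta\|^2 .$$

This is the upper bound in Lemma 4 of Tang and Daoutidis (2021), with constants independent of $m$ and $N$.

**Definition 2** (Dissipativity). The flowsheet is dissipative with memory $h\ge0$ if there are

- quadratic forms $\sigma_e$ in $h+1$ consecutive samples of a port signal, and
- nonnegative quadratic forms $S_i[t]=S_i(x_i[t-h],w_i[t-h],\dots,w_i[t-1])$,

such that every trajectory of subsystem $i$ satisfies, for $t\ge h$,

$$S_i[t+1]-S_i[t]+\|x_i[t]\|^2+\|w_i[t]\|^2\le\sum_{e^\pm\text{ on }i}\pm\,\sigma_e\big(z_{e^\pm}[t-h],\dots,z_{e^\pm}[t]\big).\tag{5}$$

It is dissipative *at rate* $\gamma>0$ if this holds after every $(A_i,E_i)$ is divided by $\gamma$. We denote by $\gamma_0$ the infimum of these rates for $h=0$, and by $\gamma_\infty$ the infimum when any finite $h$ is allowed.

For each $h$, (5) is a system of LMIs in the data of a single train. The two ports of a link carry the same supply rate with opposite signs, so the supplies cancel in every replica.

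## 3. Twisted plants

### 3.1. Reduction to twists of bounded size

A *twist* of size $m$ is a tuple $U=(U_1,\dots,U_L)$ of $m\times m$ unitary matrices. It is *orthogonal* if these matrices are real. A *polynomial* is a finite sum $\mathcal A=\sum_\omega A_\omega\,\omega$ over reduced words $\omega$ in $L$ letters and their inverses, with coefficients $A_\omega\in\mathbb C^{d\times d}$. Its degree is the largest word length, and its value at a twist is

$$\mathcal A(U)=\sum_\omega A_\omega\otimes\omega(U).$$

The matrix (3) is of this form. The values of a polynomial are bounded uniformly over all twists. Let $\Sigma$ be the set of all eigenvalues of all $\mathcal A(U)$, and let $\rho_*(\mathcal A)=\sup_{\lambda\in\Sigma}|\lambda|$.

The next lemma is a standard compression argument, going back to Choi (1980).

**Lemma 1** (Twists of one size suffice). *For every polynomial $\mathcal A$ there is $r\ge2$ such that each point of $\Sigma$ is an eigenvalue at an orthogonal twist of size $r$. The set $\Sigma$ is compact. On any compact set disjoint from $\Sigma$, the resolvents $(\lambda-\mathcal A(U))^{-1}$ are bounded uniformly over all twists. For every $\gamma>\rho_*(\mathcal A)$ there is $c_\gamma$ such that*

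$$\|\mathcal A(U)^t\|\le c_\gamma\gamma^t\quad\text{for all twists }U\text{ and all }t\ge0.\tag{6}$$

**Proof.** Let $\mathbb W$ be the set of suffixes of the words of $\mathcal A$, including the empty word, and put $r=2d|\mathbb W|$. Take a twist $U$ of size $m$ and a unit vector $\xi=[\xi_1;\dots;\xi_d]$ with $\xi_j\in\mathbb C^m$. Let $\mathbb H$ be the span of the vectors $\omega(U)\xi_j$, $\omega\in\mathbb W$.

The matrix $U_e$ maps $\mathbb H\cap U_e^{-1}\mathbb H$ isometrically into $\mathbb H$. Extend this map to a unitary $U'_e$ on $\mathbb H$. Induction on the word length gives $\omega(U')\xi_j=\omega(U)\xi_j$ for $\omega\in\mathbb W$, so $\mathcal A(U')\xi=\mathcal A(U)\xi$.

Pad $U'$ with identity blocks to size $r/2$. Then $U'\oplus\overline{U'}$ is unitarily equivalent to an orthogonal twist of size $r$. Hence, for each $\lambda$, the smallest singular value of $\lambda-\mathcal A(U)$ is at least its minimum over the compact set of orthogonal twists of size $r$. This proves the first three claims. Cauchy's formula on the circle $|\lambda|=\gamma$ gives (6). □

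### 3.2. Supply rates from stable twists

Twists produce supply rates through the separation argument that underlies the necessity of scaled small-gain tests.

**Lemma 2** (Separation). *Let $G_i$ be a quadratic form in a real vector $\xi_i$, for $i=1,\dots,n$. Let the signal at each port on $i$ be a linear function of $\xi_i$. Consider nonzero families of matrices $(\Xi_i)$, with a common number of columns, whose port signals satisfy $Z_{e^+}=Z_{e^-}U_e^\top$ for some orthogonal twist $U$. Suppose that $\sum_i\mathrm{tr}(\Xi_i^\top G_i\Xi_i)<0$ for every such family. Then there are symmetric matrices $\Omega_e$ such that*

$$\xi_i^\top G_i\xi_i<\sum_{e^\pm\text{ on }i}\pm\,z_{e^\pm}^\top\Omega_ez_{e^\pm}\qquad\text{for all }i\text{ and all }\xi_i\ne0 .$$

**Proof.** Suppose these strict LMIs are infeasible. Separating their affine range from the positive definite cone gives matrices $\Gamma_i\succeq0$, not all zero, that annihilate the terms in $\Omega_e$ and satisfy $\sum_i\mathrm{tr}(G_i\Gamma_i)\ge0$. Factor $\Gamma_i=\Xi_i\Xi_i^\top$ with a common number of columns. The annihilation condition reads $Z_{e^+}Z_{e^+}^\top=Z_{e^-}Z_{e^-}^\top$. Thus $Z_{e^+}=Z_{e^-}U_e^\top$ for orthogonal matrices $U_e$, which contradicts the hypothesis. □

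For the memoryless case we introduce one more unitary variable $W_i$ for each subsystem, and put

$$\tilde{\mathcal A}(U,W)=\mathcal D(W)\mathcal A(U),\qquad \mathcal D(W)=\mathrm{diag}(I\otimes W_1,\dots,I\otimes W_n).\tag{7}$$

This is a polynomial in $L+n$ letters.

**Lemma 3** (Dissipativity from stable twists). *Let Assumption 1 hold and let $\mathcal A$ be given by (3).*

1. *If $\rho_*(\mathcal A)<1$, the flowsheet has a uniform envelope and is dissipative with finite memory.*
2. *If $\rho_*(\tilde{\mathcal A})<1$, it is dissipative with memory $0$.*

**Proof.** *Part 1.* With mismatch $\delta$, the states of a replica obey

$$x[t+1]=\mathcal A(P)x[t]+E\big(I-H(P)F\big)^{-1}\delta[t].$$

The coefficient of $\delta$ is a polynomial in $P$, so it is uniformly bounded. Then (6) with $\gamma<1$ and Young's convolution inequality give (4).

Put $y=[x;w]$. By (6) there is $c_0$ such that $\sum_{t\ge0}\|y[t]\|^2<c_0\|x[0]\|^2$ along every nonzero trajectory of every twisted plant. For $k\ge1$, apply Lemma 2 with $\xi_i=[x_i[0];w_i[0];\dots;w_i[k-1]]$, taking the first $k$ samples at a port as its signal. We obtain quadratic forms $\sigma_e^k$ such that

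$$R_i^k:=c_0\|x_i[0]\|^2-\sum_{t<k}\|y_i[t]\|^2+\sum_{e^\pm\text{ on }i}\pm\,\sigma^k_e\big(z_{e^\pm}[0],\dots,z_{e^\pm}[k-1]\big)\ \ge0$$

along all trajectories of subsystem $i$. Set $\sigma_e^0=0$ and $R_i^0=c_0\|x_i[0]\|^2$.

Let $R_i^k[t]$ be the value of $R_i^k$ on the window that starts at time $t-k$. Choose $h$ with $h+1\ge2c_0$, and define

$$S_i[t]=\frac2{h+1}\sum_{k=1}^{h}R_i^k[t],$$

$$\sigma_e=\frac2{h+1}\sum_{k=0}^h\Big(\sigma_e^{k+1}(z[t-k],\dots,z[t])-\sigma_e^k(z[t-k],\dots,z[t-1])\Big).$$

The windows of $R_i^{k+1}[t+1]$ and $R_i^k[t]$ start at the same time. Therefore

$$\frac2{h+1}\sum_{k=0}^h\big(R_i^{k+1}[t+1]-R_i^k[t]\big)=-2\|y_i[t]\|^2+\sum_{e^\pm\text{ on }i}\pm\,\sigma_e .$$

Since $R_i^{h+1}\ge0$ and $2c_0\le h+1$, the left side is at least $S_i[t+1]-S_i[t]-\|x_i[t]\|^2$. This proves (5).

*Part 2.* Apply Lemma 2 with $\xi_i=[x_i;w_i]$ and $G_i=0$. Add one link for each subsystem, with the port signals $x_i$ and $A_ix_i+E_iw_i$. The states of any family in the lemma form a fixed vector of some $\tilde{\mathcal A}(U,W)$, so they vanish. By Assumption 1 the streams vanish too. The hypothesis thus holds vacuously, and we obtain symmetric $M_i,\Omega_e$ with

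$$(A_ix_i+E_iw_i)^\top M_i(A_ix_i+E_iw_i)-x_i^\top M_ix_i<\sum_{e^\pm\text{ on }i}\pm\,z_{e^\pm}^\top\Omega_ez_{e^\pm}\tag{8}$$

for $\xi_i\ne0$. Summed over the single-train plant, whose state matrix is Schur stable, (8) is a strict Lyapunov inequality. Hence every $M_i$ is positive definite. Multiplying (8) by a large constant gives (5). □

Lemma 3 does not answer our question, because a twist mixes the trains with arbitrary signed or complex weights and is not a plant. Nor can twists in general be approximated by tuples of the same size that generate finite groups (see Section 5.2). An eigenvector of a twist does yield an approximate eigenvector of a large replica. For a non-normal matrix, however, an approximate eigenvalue may be far from every eigenvalue. We therefore work with traces.

## 4. Eigenvalues of replicated plants

We use two classical facts.

- *Markov's inequality* (see Borwein and Erdélyi, 1995). A univariate polynomial $\psi$ of degree at most $s$ satisfies $\max|\psi'|\le(2s^2/\ell)\max|\psi|$ on any interval of length $\ell$. Complex coefficients are allowed, as one sees by taking real parts of unimodular multiples.
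- *Equal-area partitions* (Leopardi, 2009). For $r\ge2$ and every $k$, the unit sphere of $\mathbb R^r$ can be partitioned into $k$ cells of equal measure and diameter at most $c(r)k^{-1/(r-1)}$.

### 4.1. Analysis of random replicas

In Sections 4.1 and 4.2, fix an integer $T\ge1$ and a polynomial $f=\sum_\omega f_\omega\,\omega$ of degree at most $T$. Put $J=2T+2$. A *phased replica* is a twist $Q$ obtained from permutation matrices by replacing each entry $1$ by a $J$-th root of unity. Let

$$\beta(m)=\max\big\{|\mathrm{tr}f(Q)|:\ Q\text{ a phased replica of size at most }m\big\}.$$

A phased replica of size $m$ permutes the $Jm$ multiples of the standard basis vectors by $J$-th roots of unity. This defines a tuple $P$ of permutation matrices of size $Jm$, and a surjective linear map that intertwines $P$ with $Q$. Hence, for every polynomial $\mathcal A$,

$$\mathrm{spec}\,\mathcal A(Q)\subseteq\mathrm{spec}\,\mathcal A(P).\tag{9}$$

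For each nonempty word $\omega$, fix a cyclically reduced conjugate $\bar\omega$. For a tuple $K=(K_e)$ of real square matrices of the same size, define

$$\Psi(K)=\sum_{\omega\text{ nonempty}}(\mathrm{tr}f_\omega)\ \mathrm{tr}\,\bar\omega(K),$$

where inverse letters are evaluated as *transposes*. The function $\Psi$ is additive over direct sums and invariant under a simultaneous orthogonal change of basis. For an orthogonal twist $U$ of size $r$,

$$\mathrm{tr}f(U)=r\,\mathrm{tr}f_{\emptyset}+\Psi(U).\tag{10}$$

**Lemma 4** (Comparison of two random replicas). *Let $K,Y$ be tuples of real $k\times k$ matrices, and let $0<\eta<1$. Suppose that $\|K_e\|_\#+2\|Y_e\|_\#\le1-\eta$ for all $e$. Then*

$$|\Psi(K+Y)-\Psi(K)|\le4\,\beta\big(256\,T^8k\lceil k/\eta\rceil\big).$$

**Proof.** *Step 1: random permutations.* Put $\nu=\lceil k/\eta\rceil$. For each $e$, the matrix with entries

$$\big\lceil\nu\big(|K_e(i,j)|+2|Y_e(i,j)|\big)\big\rceil$$

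has row and column sums at most $\nu(1-\eta)+k\le\nu$. Whenever some row sum is below $\nu$, so is some column sum. We can therefore increase entries until we have an integer matrix $a_e$ whose row and column sums all equal $\nu$.

For an integer $q\ge T$, take $k$ classes of $q\nu$ points each. Independently for each $e$, choose $\pi_e$ uniformly among the permutations that send exactly $q\,a_e(i,j)$ points of class $j$ into class $i$, for all $i,j$. We call a pair $s\mapsto\pi_e(s)$ an *arrow* with label $e$.

Consider a prescribed partial injection with $b_{ij}$ arrows from class $j$ to class $i$, and at most $T$ arrows in total. The probability that $\pi_e$ extends it is

$$\frac{\prod_{i,j}\big(q\,a_e(i,j)\big)_{b_{ij}}}{\prod_j(q\nu)_{\sum_ib_{ij}}\ \prod_i(q\nu)_{\sum_jb_{ij}}}.\tag{11}$$

Indeed, the denominator counts the ordered partial injections of this type, and the numerator counts those contained in any admissible $\pi_e$. They are all equally likely, because the law of $\pi_e$ is invariant under class-preserving permutations on either side.

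*Step 2: random phases.* Give each arrow an independent phase $\varphi$. For an arrow with label $e$ from class $j$ to class $i$, put

$$\alpha=\frac{\nu|K_e(i,j)|}{a_e(i,j)},\qquad \theta=\frac{\nu Y_e(i,j)}{a_e(i,j)},$$

and let $\varsigma\in\{1,-1\}$ be the sign of $K_e(i,j)$, chosen arbitrarily if this entry is zero. For each $J$-th root of unity $\zeta$, set

$$\Pr(\varphi=\zeta)=\alpha\,\mathbb 1_{\{\zeta=\varsigma\}}+\frac{1-\alpha+2\theta\,\mathrm{Re}\,\zeta}{J}.$$

This is a probability law, since $\alpha+2|\theta|\le1$ and $J$ is even. Since $J>T+1$, its moments satisfy

$$\frac{a_e(i,j)}\nu\,\mathbb E\varphi^{\pm1}=(K_e+Y_e)(i,j),\qquad \mathbb E\varphi^{\pm l}=\alpha\varsigma^l\quad(2\le l\le T).\tag{12}$$

Placing the phase of the arrow $s\mapsto\pi_e(s)$ in the entry $(\pi_e(s),s)$ of $Q_e$ defines a random phased replica $Q$ of size $kq\nu$. Let $Q'$ be constructed in the same way, with the same $a_e$ and with $\theta=0$. Among the moments in (12), only the first differs between $Q$ and $Q'$.

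*Step 3: the expected trace is rational in $1/q$.* Let $\omega$ be cyclically reduced, of length $\ell$ with $1\le\ell\le T$. Expand $\mathrm{tr}\,\omega(Q)$ as a sum over closed sequences of $\ell$ points. Group the sequences by their *pattern*, which records which points coincide and to which classes they belong.

The distinct arrows demanded by a pattern form a connected graph, with $b_0$ points and $b_1\le T$ arrows. The pattern contributes zero unless the arrows of each label form a partial injection and join only classes with $a_e(i,j)>0$. Otherwise its expected contribution is the product of three terms:

- the number $\prod_j(q\nu)_{n_j}$ of placements, where $n_j$ of its points lie in class $j$;
- one factor (11) for each label;
- a product of phase moments, which does not depend on $q$.

Because $\omega$ is cyclically reduced, the closed walk never leaves a point through the arrow end by which it arrived. Every point thus has degree at least 2, and $b_1\ge b_0$. If $b_1=b_0$, the graph is a cycle, and the walk goes around it $l=\ell/b_0$ times in one direction.

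Put $s=1/q$. The contribution of a pattern is a constant times

$$s^{\,b_1-b_0}\cdot\frac{\text{a product of }b_0+b_1\text{ affine functions of }s}{\text{a product of }2b_1\text{ factors }(\nu-js)\text{ with }0\le j<T}.$$

After multiplication by $g(s)=\prod_{j=1}^{T-1}(1-js/\nu)^{2T}$, this is a polynomial of degree at most $2b_1+2T(T-1)\le2T^2$.

*Step 4: the value at $s=0$.* Only cycles contribute at $s=0$. For a cycle, the placements and the factors (11) give a weight $a_e(i,j)/\nu$ for each arrow.

The cycles with $l=1$ are the patterns with $\ell$ distinct points. Summing over their classes and using (12) gives $\mathrm{tr}\,\omega(K+Y)$ for $Q$, and $\mathrm{tr}\,\omega(K)$ for $Q'$. The cycles with $l\ge2$ involve only the moments $\mathbb E\varphi^{\pm l}$, so they contribute equally to $Q$ and $Q'$. The empty word also contributes equally, for every $q$.

Hence there is a polynomial $\psi$ of degree at most $2T^2$ such that

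$$\psi(1/q)=g(1/q)\big(\mathbb E\,\mathrm{tr}f(Q)-\mathbb E\,\mathrm{tr}f(Q')\big)\quad(q\ge T),\qquad\psi(0)=\Psi(K+Y)-\Psi(K).$$

*Step 5: extrapolation.* Put $q_0=16T^4$ and $\beta_0=\beta(k\nu q_0^2)$. For integers $q_0\le q\le q_0^2$ we have $0<g(1/q)\le1$, and so $|\psi(1/q)|\le2\beta_0$. Every point of $[0,1/q_0]$ is within $q_0^{-2}$ of one of these points $1/q$. Markov's inequality on this interval gives

$$\max|\psi|\le2\beta_0+q_0^{-2}\cdot8T^4q_0\max|\psi|=2\beta_0+\tfrac12\max|\psi| .$$

Thus $|\psi(0)|\le4\beta_0$. □

### 4.2. Analysis of traces

An orthogonal matrix can have $\|U_e\|_\#$ well above 1, so Lemma 4 does not apply to it directly. We embed it as a direct summand of a matrix that is nearly doubly stochastic. The construction starts from Ulam's (1960) discretization, applied to the action on the sphere.

**Lemma 5** (Embedding of a twist). *For each $r\ge2$ there is $c_1\ge1$ with the following property. For every orthogonal twist $U$ of size $r$ and every $0<\epsilon<1$, there are $k\le c_1\epsilon^{1-r}$, a matrix $V\in\mathbb R^{k\times r}$ with $V^\top V=I$, and real matrices $R_e$ with $R_eV=R_e^\top V=0$, such that*

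$$\|VU_eV^\top\|_\#\le c_1,\qquad\|VU_eV^\top+R_e\|_\#\le1+\epsilon .$$

**Proof.** All implied constants depend only on $r$. For small $\eta$, partition the sphere into $k=O(\eta^{1-r})$ cells $\mathbb S_j$ of normalized measure $1/k$ and diameter at most $\eta$. Pick $y_j\in\mathbb S_j$. The mean of $yy^\top$ over the sphere is $I/r$, so

$$G=\frac rk\sum_jy_jy_j^\top=I+O(\eta).$$

Let $V$ have the rows $\tilde y_j^\top/\sqrt k$, where $\tilde y_j=\sqrt r\,G^{-1/2}y_j$. Then $V^\top V=I$, and $\tilde y_j=\sqrt r\,y+O(\eta)$ for every $y\in\mathbb S_j$. The entries of $VU_eV^\top$ are $O(1/k)$, which gives the first bound.

Let $\Pi_e(i,j)$ be $k$ times the measure of $\mathbb S_i\cap U_e\mathbb S_j$. This matrix is doubly stochastic. If $\Pi_e(i,j)>0$, then $\tilde y_i=U_e\tilde y_j+O(\eta)$. Hence the rows of

$$\Delta_1=\Pi_eV-VU_e,\qquad\Delta_2=\Pi_e^\top V-VU_e^\top$$

have norm $O(\eta/\sqrt k)$. In particular, $\|V^\top\Delta_1\|=O(\eta)$.

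Put $R_e=(I-VV^\top)\Pi_e(I-VV^\top)$. Expanding the product gives

$$VU_eV^\top+R_e=\Pi_e-V\Delta_2^\top-\Delta_1V^\top+V(V^\top\Delta_1)V^\top .$$

The last three matrices have entries $O(\eta/k)$, so the $\#$-norm of the sum is at most $1+O(\eta)$. Take $\eta$ to be a sufficiently small multiple of $\epsilon$. □

**Lemma 6** (Trace inequality). *For each $r\ge2$ there is $c_2$, depending only on $r$, such that for every $T\ge1$, every polynomial $f$ of degree at most $T$ and every orthogonal twist $U$ of size $r$,*

$$|\mathrm{tr}f(U)|\le c_2T^2\,\beta\big(c_2T^{4r+6}\big).\tag{13}$$

**Proof.** Apply Lemma 5 with $\epsilon=1/(12T^2)$. For $0\le s\le1-3\epsilon$ and $0\le s'\le\epsilon/(2c_1)$, put

$$K_e=s\,(VU_eV^\top+R_e),\qquad Y_e=s'\,VU_eV^\top .$$

Then $\|K_e\|_\#+2\|Y_e\|_\#\le(1-3\epsilon)(1+\epsilon)+\epsilon\le1-\epsilon$.

Complete the columns of $V$ to an orthonormal basis. In this basis,

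$$K=sU\oplus sR',\qquad K+Y=(s+s')U\oplus sR',$$

with the same tuple $R'$. Its contribution cancels in the difference of the two values of $\Psi$. Lemma 4 with $\eta=\epsilon$ therefore gives

$$|\Psi((s+s')U)-\Psi(sU)|\le4\beta_1,\qquad\beta_1=\beta(cT^{4r+6}).$$

Here we used $k=O(T^{2r-2})$ and $\lceil k/\epsilon\rceil=12kT^2$.

The function $\psi(s)=\Psi(sU)$ is a polynomial of degree at most $T$ with $\psi(0)=0$. Adding up the increments bounds $|\psi|$ by $4\beta_1\lceil2c_1/\epsilon\rceil$ on $[0,1-3\epsilon]$. Markov's inequality on $[0,1]$ then gives

$$\max_{[0,1]}|\psi|\le4\beta_1\lceil2c_1/\epsilon\rceil+6\epsilon T^2\max_{[0,1]}|\psi| .$$

Since $6\epsilon T^2=\frac12$, we obtain $|\Psi(U)|\le cT^2\beta_1$.

The same bound holds for the twist $\mathbf I=(I_r,\dots,I_r)$, which is itself a phased replica of size $r$. By (10),

$$\mathrm{tr}f(U)=\mathrm{tr}f(\mathbf I)+\Psi(U)-\Psi(\mathbf I),$$

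and (13) follows. □

### 4.3. The converse theorem

When $f$ is a high power of a fixed polynomial, the polynomial losses in (13) do not affect the exponential growth rate.

**Theorem 1** (Permutations attain the unitary spectral radius in the limit). *Let $\mathcal A$ be any polynomial with matrix coefficients, and let $r$ be as in Lemma 1. Let $\rho_m$ be the largest value of $\rho(\mathcal A(P))$ over tuples $P$ of permutation matrices of size at most $m$.*

1. *There is a constant $c$, depending on $\mathcal A$, such that for all $m\ge1$,*
$$\rho_*(\mathcal A)-c\,m^{-1/(4r+8)}\le\rho_m\le\rho_*(\mathcal A).$$
2. *Every boundary point of $\Sigma$ is a limit of eigenvalues of matrices $\mathcal A(P)$, with $P$ ranging over tuples of permutation matrices.*

**Proof.** We first record a fact on power sums. Let $X$ be a matrix of order $s$ with $\rho(X)>0$. Then there is $c_X>0$ such that any $s$ consecutive positive integers include a $t$ with

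$$|\mathrm{tr}X^t|\ge c_X\,\rho(X)^t.\tag{14}$$

To see this, take a polynomial $\chi$ of degree below $s$ that equals 1 at one dominant eigenvalue and 0 at the other distinct eigenvalues. Then $|\mathrm{tr}(X^t\chi(X))|\ge\rho(X)^t$. This trace is a fixed linear combination of $\mathrm{tr}X^t,\dots,\mathrm{tr}X^{t+s-1}$, which proves (14).

*Part 1.* The upper bound is immediate. For the lower bound we may assume $\rho_*=\rho_*(\mathcal A)>0$. By Lemma 1, some orthogonal twist $U$ of size $r$ has $\rho(\mathcal A(U))=\rho_*$.

Apply Lemma 6 to $f=\mathcal A^t$ with $T=t\max(1,\deg\mathcal A)$. Suppose that

$$(2T+2)\,c_2T^{4r+6}\le m.\tag{15}$$

By (9), every phased replica $Q$ that occurs in (13) has $\rho(\mathcal A(Q))\le\rho_m$. Hence $|\mathrm{tr}\,\mathcal A(Q)^t|\le d\,c_2T^{4r+6}\rho_m^t$. If $t$ also satisfies (14) for $X=\mathcal A(U)$, we obtain

$$\rho_*^{\,t}\le c\,t^{4r+8}\rho_m^{\,t}.$$

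For large $m$, there is a $t$ of order $m^{1/(4r+7)}$ that satisfies both (14) and (15). Taking $t$-th roots gives

$$\rho_*-\rho_m=O(t^{-1}\log t)=O(m^{-1/(4r+8)}).$$

The finitely many remaining values of $m$ are absorbed in $c$.

*Part 2.* Let $\lambda\notin\Sigma$, and let $\Delta>0$ be its distance from the set of all eigenvalues of all $\mathcal A(P)$. Put $G(U)=\lambda-\mathcal A(U)$. By Lemma 1 there are constants $0<a<a'$ with $aI\preceq G^*G\preceq a'I$ at all twists. Thus the series

$$G^{-1}=\frac1{a'}\sum_{j\ge0}\Big(I-\frac{G^*G}{a'}\Big)^jG^*$$

converges geometrically, uniformly over twists. Its terms are polynomials, because $U_e^*=U_e^{-1}$.

Truncate the series after $t^2$ terms and raise the result to the power $t$. This gives a polynomial $f$ of degree $O(t^3)$ such that, at all twists,

$$\|f(U)-G(U)^{-t}\|\le c^t(1-a/a')^{t^2}.$$

By (9), $\rho(G(Q)^{-1})\le1/\Delta$ for every phased replica $Q$. For each orthogonal twist $U$ of size $r$, Lemma 6 now gives

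$$|\mathrm{tr}\,G(U)^{-t}|\le c\,t^{c}\Big(\Delta^{-t}+c^t(1-a/a')^{t^2}\Big).$$

By (14), $\rho(G(U)^{-1})\le1/\Delta$. Hence $\Delta\le\mathrm{dist}(\lambda,\Sigma)$, by Lemma 1. Letting $\lambda$ tend to a boundary point of $\Sigma$ proves the claim. □

We can now state the main conclusion for plantwide control.

**Theorem 2** (Eigenvalue converse to dissipativity). *Consider a linear flowsheet (1) that satisfies Assumption 1.*

1. *The following are equivalent:*
   - *(a) $\rho_{\rm fix}<1$;*
   - *(b) the flowsheet has a uniform envelope;*
   - *(c) the flowsheet is dissipative with some finite memory.*
2. *The flowsheet is dissipative with memory $0$ if and only if $\rho_{\rm per}<1$.*
3. *The best certified rates are $\gamma_\infty=\rho_{\rm fix}$ and $\gamma_0=\rho_{\rm per}$.*

**Proof.** *Part 1.* Theorem 1 gives $\rho_{\rm fix}=\rho_*(\mathcal A)$. Hence (a) implies (b) and (c) by Lemma 3.

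Conversely, each of (b) and (c) implies

$$\sum_{t\ge0}\|\mathcal A(P)^tx\|^2\le c\|x\|^2,\tag{16}$$

with $c$ independent of $P$. For (b), put $\delta=0$. For (c), sum (5) over all copies and all $t\ge h$. The supplies cancel, and the total storage at time $h$ and the first $h$ terms of (16) are bounded by a uniform multiple of $\|x\|^2$. Applying (16) to the real and imaginary parts of an eigenvector gives $|\lambda|^2\le1-1/c$ for its eigenvalue. This proves (a).

*Part 2.* Let $P$ and $W$ consist of permutation matrices, and put $\mathcal D=\mathcal D(W)$. Conjugation by $\mathcal D^t$ relabels the copies of each subsystem. Thus

$$\mathcal D^{-t}\mathcal A(P)\mathcal D^t=\mathcal A(P[t]),\qquad P_e[t]=W_i^{-t}P_eW_j^{\,t},$$

where $e^+$ lies on subsystem $i$ and $e^-$ on subsystem $j$. Choose $\tau\ge1$ with $\mathcal D^\tau=I$. Then

$$\tilde{\mathcal A}(P,W)^\tau=\mathcal A(P[\tau-1])\cdots\mathcal A(P[0]),$$

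so $\rho(\tilde{\mathcal A}(P,W))\le\rho_{\rm per}$. Theorem 1, applied to $\tilde{\mathcal A}$, gives $\rho_*(\tilde{\mathcal A})\le\rho_{\rm per}$. If $\rho_{\rm per}<1$, Lemma 3 yields dissipativity with memory 0.

Conversely, let $h=0$. The total storage $S$ satisfies $0\le S[t+1]\le S[t]-\|x[t]\|^2$ under any wiring. It follows that $\|x\|^2\le S\le c\|x\|^2$ and $S[t+1]\le(1-1/c)S[t]$. Hence $\rho_{\rm per}^2\le1-1/c$.

*Part 3.* Dividing every $(A_i,E_i)$ by $\gamma$ divides $\mathcal A$ by $\gamma$. Apply parts 1 and 2 to the scaled flowsheet. □

**Corollary 1** (Stability without a common margin). *Under the conditions of Theorem 2:*

1. *For every $0<\epsilon<1$, some replica with at most $c\,\epsilon^{-(4r+8)}$ trains has spectral radius at least $\gamma_\infty-\epsilon$, where $c$ depends on the flowsheet. In particular, if $\gamma_\infty>1$, some finite replica is exponentially unstable.*
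2. *Fix the dimensions, the links and the matrices $C_i,F_i$. For Lebesgue almost every choice of the $(A_i,E_i)$, the flowsheet is dissipative with finite memory if and only if each of its replicas is asymptotically stable.*

**Proof.** Part 1 combines Theorems 1 and 2. The equivalence in part 2 can fail only when $\rho_{\rm fix}=1$. The function $\rho_{\rm fix}$ is measurable and positively homogeneous of degree one in the $(A_i,E_i)$. Its level set therefore meets each ray at most once and has measure zero. □

### 4.4. Remarks on the converse theorem

**Remark 1** (Early-terminated algorithms). Suppose that each subsystem has an agent which reads its own state, keeps a finite-dimensional memory, and exchanges messages over the links a fixed number of times per sample. Suppose that all its operations are linear and time-invariant, and that copies of a subsystem run the same agent. Warm-started gradient iterations for unconstrained linear-quadratic MPC are an example.

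Regard the memory as part of the state and the messages as stream variables, numbered by round. The closed loop is then a flowsheet that satisfies Assumption 1. By Theorem 2, the algorithm has a common eigenvalue margin on all replicas exactly when it makes the controlled subsystems dissipative, with finite-memory supply rates on streams and messages together. This holds however the algorithm was designed and wherever it is terminated.

**Remark 2** (Comparison with the earlier hypothesis). Let all links be one-way, and let $\Omega=\mathrm{diag}(\Omega_e)$ weight the vector $w$. Summing (8) at $x=0$ gives $\Omega\succ(HF)^\top\Omega(HF)$. Since $HF$ is nilpotent, $\Omega\succ0$.

Thus (8) is the strict form of inequality (25) of Tang and Daoutidis (2021), with weights that are block diagonal by link and satisfy $\Omega_v=H^\top\Omega_wH$. Their condition (30) asks for $\Omega_v\succ2H^\top\Omega_wH$. For linkwise weights, Theorem 2 shows that the strict condition without the factor 2 is exact for periodically rewired replicas. Their formulation also allows weights that couple different links of one subsystem. Such weights need not certify the replicas, and they are not covered here.

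**Remark 3** (Nonlinear subsystems). For smooth subsystems at a steady state, the linearization of a replica is the replica of the linearization. If the linearized flowsheet has $\gamma_\infty>1$, then some finite nonlinear replica has an unstable steady state.

A global nonlinear version of Theorem 2 is false. Take a scalar subsystem with two one-way recycle links that both carry $x$. Let $x[t+1]=0.9\,w_{u[t]}[t]$, where the input $u\in\{1,2\}$ selects a link. For all input sequences, every replica contracts by the factor $0.9$ in the maximum norm. However, a replica can contain a binary tree of depth $t$ in which every copy selects its parent. A unit deviation at the root then produces a squared deviation of at least $(2\cdot0.81)^t$, so the incremental form of (4) fails.

**Remark 4** (Other stability regions). By part 2 of Theorem 1, replicas and twists also have the same supremal spectral abscissa. The spectral conclusion therefore carries over to continuous-time models. In operator-algebraic terms, $\rho_*$ is the spectral radius in the full $C^*$-algebra of the free group; see Jury et al. (2026, Lemma 7.1) for its role in the homogeneous linear case. We do not know whether every interior point of $\Sigma$ is also a limit of eigenvalues of replicas.

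## 5. Case study

### 5.1. A deadbeat process that cannot be scaled up

Consider one subsystem with scalar states $a,b,c$ and two one-way recycle links. Link 1 carries $(a,c)$ and link 2 carries $(a,b)$. With a gain $\kappa>0$, let the replicas obey

$$a[t+1]=\kappa\big(P_1c[t]-P_2b[t]\big),\qquad b[t+1]=P_1a[t],\qquad c[t+1]=P_2a[t].$$

Then $\rho(\mathcal A(P))^2=\kappa\,\rho(P_1P_2-P_2P_1)$.

For $m\le2$ the permutations commute, so the plant is deadbeat for every $\kappa$. For $m=3$, the two-dimensional representation of the symmetries of a triangle shows that a nonzero commutator has spectral radius $\sqrt3$. For $m=4$, the symmetries of a square provide two reflections that anticommute on an invariant plane. This gives the value 2, which is the largest possible for any twist.

**Table 1.** Stability of the replicas.

| Trains $m$ | $\rho_m$ | All replicas are asymptotically stable for |
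|---|---|---|
| 1, 2 | $0$ | every $\kappa$ |
| 3 | $(\sqrt3\,\kappa)^{1/2}$ | $\kappa<1/\sqrt3$ |
| $\ge4$ | $(2\kappa)^{1/2}$ | $\kappa<1/2$ |

Theorem 2 predicts dissipativity exactly for $\kappa<1/2$. A certificate can be written down directly. Take the storage $a^2+\mu(b^2+c^2)$ and $\Omega_1=\Omega_2=\mathrm{diag}(\alpha_1,\alpha_2)$. Then (8) holds whenever

$$2\kappa^2<\alpha_2<\mu<\alpha_1<\tfrac12,$$

and such numbers exist exactly when $\kappa<1/2$.

### 5.2. A threshold that no finite plant attains

Consider one subsystem with $x\in\mathbb R^3$ and three one-way recycle links, each carrying $x$:

$$x[t+1]=\frac\kappa3\big(O_1w_1[t]+O_2w_2[t]+O_3w_3[t]\big).$$

Here $\kappa>0$, $O_1=I$, and $O_2,O_3$ are rotations by one radian about two perpendicular axes. Every twist satisfies $\|\mathcal A(U)\|\le\kappa$. The twist $U_e=O_e$ has the eigenvalue $\kappa$, since each $O_e\otimes O_e$ fixes the vectorized identity. Hence $\gamma_\infty=\rho_*=\kappa$.

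No replica attains this value. Suppose that $\mathcal A(P)\xi=\kappa\zeta\xi$ with $|\zeta|=1$. By strict convexity of the norm, $(O_e\otimes P_e)\xi=\zeta\xi$ for each $e$. Raise these relations to the power $j=m!$. The case $e=1$ gives $\zeta^j=1$, and so $(O_e^j\otimes I)\xi=\xi$ for $e=2,3$. The rotations $O_2^j$ and $O_3^j$ have no common nonzero fixed vector, which forces $\xi=0$.

At $\kappa=1$, therefore, every replica is asymptotically stable although the flowsheet is not dissipative. The exceptional set in Corollary 1 cannot be removed.

For every $\kappa>1$, Corollary 1 provides an unstable finite replica. It cannot be found by approximating $(O_2,O_3)$ with generators of a finite group of $3\times3$ unitary matrices. By Jordan's theorem, such groups have an abelian normal subgroup of bounded index. Hence there is one exponent $j$ such that $j$-th powers commute in all of them, whereas $O_2^j$ and $O_3^j$ do not commute.

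## 6. Conclusions

For linear time-invariant flowsheets without algebraic loops, we have shown that the eigenvalues of finite replicas determine exactly what linkwise dissipativity can certify. Fixed wiring corresponds to supply rates with finite memory, and periodic rewiring to memoryless ones. A common eigenvalue margin under fixed wiring is also equivalent to a Lyapunov envelope that is uniform in the plant size and the horizon.

These statements concern the whole family of replicas. They do not make dissipativity necessary for one given plant, and our bound on the number of trains has a large exponent. Within this scope, and apart from the marginal case $\rho_{\rm fix}=1$, *a linear process either has dissipative subsystems or can be scaled up into an exponentially unstable plant.*
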